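# SHARP FRACTIONAL EXISTENCE THEOREMS FOR GENERALIZED QUASIVARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

B. T. Hung proved that a generalized quasivariational inequality on a compact convex set is solvable if every finite set satisfies a KKM covering condition. His other hypotheses include open fibres of the constraint and closedness of its fixed point set and of the level sets. We keep those hypotheses and allow the covering condition to fail. If the failures have dimension at most $d$ and every feasible point violates at least $m$ inequalities, we show that the condition fails for at least $\binom{m+d}{d+1}$ unordered $(d+1)$-tuples. This bound is optimal, and the case $m=1$ gives Hung's theorem. For metrizable domains and Borel data, under the same dimension bound, the covering condition for a proportion $\alpha$ of the tuples yields a feasible point satisfying a proportion at least $1-(1-\alpha)^{1/(d+1)}$ of the inequalities. In finite dimension we also prove a $(p,q)$-theorem. The level sets need not be convex. Applications to Pareto problems are given.

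**Key words:** quasivariational inequality, KKM condition, fractional Helly theorem, $(p,q)$-theorem, Hopf trace formula, Pareto quasi-equilibrium.

**AMS classification:** 49J53, 47H10, 52A35, 90C29.

## 1 Introduction

Let $X$ be a real Hausdorff topological vector space, $D\subseteq X$ a nonempty compact convex set and $K$ a nonempty set. Let $C$ be a pointed cone in a real topological vector space $Y$. We write $C'^+$ for the set of continuous linear functionals that are positive on $C\setminus\{0\}$. The data are multivalued mappings $P_1,P_2:D\to2^D$, $Q:D\times D\to2^K$ and $F:K\times D\times D\to2^Y$, where $F$ has nonempty compact values. For $\xi\in C'^+$ and $t\in D$ put

$$W=\{x\in D:x\in P_1(x)\},$$

$$\Gamma^t_\xi=\Big\{x\in D:\max_{z\in F(y,x,x)}\langle\xi,z\rangle\le\max_{z\in F(y,t,x)}\langle\xi,z\rangle\ \text{ for all }y\in Q(t,x)\Big\}.$$

Define $\gamma^t_\xi$ in the same way with minima in place of maxima. Hung [13] studied the following problems.

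$(A_\xi)$ Find $\bar x\in W$ such that $\bar x\in\Gamma^t_\xi$ for all $t\in P_2(\bar x)$.

$(B_\xi)$ Find $\bar x\in W$ such that $\bar x\in\gamma^t_\xi$ for all $t\in P_2(\bar x)$.

His main result [13, Theorem 3.2] gives a solution of $(A_\xi)$ under four conditions, to which we refer throughout:

(i) $W$ is nonempty and closed;

(ii) $P_2$ has nonempty values and open fibres $P_2^{-1}(t)$, and $\operatorname{co}P_2(x)\subseteq P_1(x)$ for all $x\in D$;

(iii) every $\Gamma^t_\xi$ is closed;

(iv) $\operatorname{co}\sigma\subseteq\bigcup_{t\in\sigma}\Gamma^t_\xi$ for every finite $\sigma\subseteq D$.

Condition (iv) is the KKM condition of Fan [11]. Related existence theorems vary the continuity or covering assumptions; see [7, 8, 9, 17]. Their conclusions are qualitative and do not measure what remains when the covering condition fails for some finite sets.

For Helly's theorem the analogous question is answered by the fractional Helly theorem of Katchalski and Liu [16], whose optimal form is due to Kalai [14] and Eckhoff [10], and by the $(p,q)$-theorem of Alon and Kleitman [2]. These results concern convex sets. The extensions in [1, 19] restrict the homology of the intersections or of the nerve. The sets $\Gamma^t_\xi$ are merely closed, so those hypotheses are not available here.

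We prove the following, assuming (i)–(iii).

1. If the relevant failures of (iv) have dimension at most $d$, we give the exact number of failures that can be allowed while some point of $W$ must still violate fewer than $m$ of finitely many given inequalities (Theorem 3.3 and Example 3.6). This yields a solution of $(A_\xi)$ under a weakening of (iv) (Corollary 3.4). Hung's theorem, in any dimension, is the case $m=1$.
2. Under the same dimension bound, for metrizable $D$ and Borel data, any positive proportion $\alpha$ of $(d+1)$-tuples satisfying the inclusion in (iv) forces a proportion at least $1-(1-\alpha)^{1/(d+1)}$ of the inequalities to hold at one point of $W$ (Theorem 3.5). Here an inequality with $t\notin P_2(x)$ counts as satisfied at $x$. This bound is also optimal.
3. If $\dim D\le d$, $p\ge q\ge d+1$, and among any $p$ points some $q$ satisfy the inclusion in (iv), then a bounded number of points of $W$ together satisfy all the inequalities (Theorem 3.9).

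There is also a version with $d+1$ different functionals (Theorem 3.7). To our knowledge these quantitative statements are new even for $P_1=P_2\equiv D$, where they extend Fan's lemma. The main tool is Proposition 3.1, which applies the Hopf trace formula over a field of rational functions.

We retain the open fibres in (ii). Theorem 3.4 of [13] asserts that lower semicontinuity suffices, but Example 3.10 shows that it does not.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The dimension of a set is that of its affine hull. For $x\in D$ let

$$V_\xi(x)=\{t\in P_2(x):x\notin\Gamma^t_\xi\}.$$

This set indexes the inequalities violated at $x$, and we write $V$ when $\xi$ is fixed. A point $x$ solves $(A_\xi)$ if and only if $x\in W$ and $V(x)=\emptyset$. We always have $x\notin V(x)$. Under (ii) and (iii), each $V^{-1}(t)=P_2^{-1}(t)\setminus\Gamma^t_\xi$ is open.

**Definition 2.1.** A nonempty finite set $\sigma\subseteq D$ is *bad* if $\sigma\subseteq V(x)$ for some $x\in\operatorname{co}\sigma$. A set is *regular* if it has no bad subset. A tuple, possibly with repeated entries, is bad or regular if its set of entries is.

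A set satisfying the inclusion in (iv) is not bad. In particular, under (iv) there are no bad sets.

**Remark 2.2.** Assume (ii). Let $U_i\subseteq P_2^{-1}(t_i)$, $i\in[k]$, be open, and let $x\in\operatorname{co}\{t_1,\dots,t_k\}\cap\bigcap_iU_i$. Then $x\in\operatorname{co}P_2(x)\subseteq P_1(x)$, so $x\in W$. The same applies to all points of $\operatorname{co}\{t_1,\dots,t_k\}$ near $x$. Hence $W$ contains a homothetic copy of this polytope.

Under (ii) and (iii), all bad sets therefore have dimension at most $d$ if $W$ contains no $(d+1)$-dimensional simplex. The same is true if $\dim P_2(x)\le d$ for all $x\in W$. Neither condition requires $D$ to be finite-dimensional.

We use the following three theorems.

**Theorem 2.3** (Fan–Browder [4]). *A mapping $G:D\to2^D$ with nonempty convex values and open fibres has a fixed point.*

**Theorem 2.4** (Acyclic carriers; see [18, §13]). *Let $I$ be finite. For each nonempty $J\subseteq I$ let $L_J$ be an acyclic subcomplex of a simplicial complex $L$, with $L_J\subseteq L_{J'}$ whenever $J\subseteq J'$. Then there is an augmentation-preserving chain map, with integer coefficients, from the full simplex on $I$ to $L$ that sends each face $J$ to a chain in $L_J$.*

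**Theorem 2.5** (Hopf trace formula; see [18, §22]). *For an endomorphism of a finite-dimensional chain complex over a field, the alternating sum of the traces on chains equals the alternating sum of the traces on homology.*

We also use the classical theorems of Carathéodory, Radon, Helly, Ramsey and Borsuk–Ulam. Finally, we use the fact that a projection of a Borel subset of a product of compact metric spaces is measurable for every completed Borel probability measure.

## 3 Existence theorems for generalized quasivariational inequality problems

We begin with an algebraic form of the KKM principle. For elements $r_i$ of a commutative ring, write $r_J=\prod_{i\in J}r_i$.

**Proposition 3.1.** *Let $L$ be a convex polytope and $(U_i)_{i\in I}$ a finite family of relatively open subsets of $L$. For nonempty $J\subseteq I$ let $L_J\subseteq L$ be a contractible compact polyhedron, with $L_J\subseteq L_{J'}$ whenever $J\subseteq J'$. Call $J$ critical if*

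$$|J|\le\dim L_J+1\quad\text{and}\quad L_J\cap\bigcap_{i\in J}U_i\ne\emptyset.$$

*Let $r_i$, $i\in I$, belong to a field $\mathbb F\supseteq\mathbb R$, and suppose that*

$$1\in\operatorname{span}_{\mathbb R}\{r_i:x\in U_i\}\quad\text{for every }x\in L.$$

*Then $1\in\operatorname{span}_{\mathbb R}\{r_J:J\text{ is critical}\}$.*

**Proof.** Triangulate $L$ so that all the $L_J$ are subcomplexes. The sets $O_x=\bigcap\{U_i:x\in U_i\}$ form an open cover of $L$. After repeated barycentric subdivision, the closed star of each vertex lies in some $O_x$. For each vertex $v$ we can therefore choose real numbers $c_{vi}$ such that

$$\sum_ic_{vi}r_i=1,\qquad c_{vi}\ne0\ \Longrightarrow\ \text{every simplex containing }v\text{ lies in }U_i.\tag{3.1}$$

Let $\mathcal C_q$ be the space of oriented $q$-chains of this triangulation over $\mathbb F$. Identify the $q$-chains of the full simplex on $I$ with $\Lambda_q=\bigwedge^{q+1}\mathbb F^I$, which has the usual basis $e_J$, $|J|=q+1$. If $\varepsilon:\mathbb F^I\to\mathbb F$ is the sum of the coordinates, the boundary operator is

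$$\partial(u_0\wedge\dots\wedge u_q)=\sum_{h=0}^q(-1)^h\varepsilon(u_h)\,u_0\wedge\dots\wedge\widehat{u_h}\wedge\dots\wedge u_q.$$

Put $u_v=\sum_ic_{vi}r_ie_i$. Since $\varepsilon(u_v)=1$, the formula

$$\varphi[v_0,\dots,v_q]=u_{v_0}\wedge\dots\wedge u_{v_q}$$

defines an augmentation-preserving chain map $\varphi:\mathcal C\to\Lambda$. For an oriented $q$-simplex $s$ we have

$$\varphi(s)=\sum_{|J|=q+1}a_{sJ}\,r_J\,e_J,\qquad a_{sJ}=\det(c_{vi})_{v\in s,\,i\in J}\in\mathbb R.$$

Theorem 2.4 gives an augmentation-preserving chain map $\psi:\Lambda\to\mathcal C$ with $\psi(e_J)=\sum_sb_{Js}s$. Here each $b_{Js}$ is an integer, and it vanishes unless $s\subseteq L_J$.

The polytope $L$ is acyclic, and $\psi\varphi$ induces the identity on $H_0(L;\mathbb F)$. By Theorem 2.5,

$$1=\sum_q(-1)^q\sum_{\dim s=q}\ \sum_{|J|=q+1}a_{sJ}\,b_{Js}\,r_J.\tag{3.2}$$

Consider a nonzero term. Since $b_{Js}\ne0$, we have $s\subseteq L_J$, and so $|J|\le\dim L_J+1$. Since $a_{sJ}\ne0$, for each $i\in J$ there is a vertex $v$ of $s$ with $c_{vi}\ne0$. Then $s\subseteq U_i$ by (3.1). Thus $J$ is critical. The coefficients $a_{sJ}b_{Js}$ are real, so (3.2) proves the assertion. □

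The next proposition brings in the constraints. Let $\mathcal H_e$ denote the space of real homogeneous polynomials of degree $e$ in $w_1,\dots,w_m$.

**Proposition 3.2.** *Assume* (i) *and* (ii). *Let $t_1,\dots,t_n\in D$, let $U_i\subseteq P_2^{-1}(t_i)$ be open, and put $I(x)=\{i\in[n]:x\in U_i\}$. Let $\mathcal B$ be the family of nonempty $J\subseteq[n]$ such that $J\subseteq I(x)$ for some $x\in\operatorname{co}\{t_j:j\in J\}$. Suppose that $\dim\{t_j:j\in J\}\le d$ for all $J\in\mathcal B$.*

*Let $\ell_1,\dots,\ell_n\in\mathcal H_1$ be such that $\{\ell_i:i\in I(x)\}$ spans $\mathcal H_1$ for every $x\in W$. Then the products*

$$\ell_{i_0}\cdots\ell_{i_d},\qquad i_0\le\dots\le i_d,\quad\{i_0,\dots,i_d\}\in\mathcal B,\tag{3.3}$$

*span $\mathcal H_{d+1}$.*

**Proof.** By compactness, choose $t_{n+1},\dots,t_N\in D$ whose $P_2$-fibres cover $D$. For $i>n$ put $U_i=P_2^{-1}(t_i)\setminus W$, which is open by (i). Let $L=\operatorname{co}\{t_1,\dots,t_N\}$ and $L_J=\operatorname{co}\{t_j:j\in J\}$.

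Fix a nonzero $a\in\mathcal H_1$. In the field $\mathbb R(w_1,\dots,w_m)$ put $r_i=\ell_i/a$ for $i\le n$ and $r_i=1$ for $i>n$. The sets $U_i\cap L$ satisfy the hypothesis of Proposition 3.1. At points of $W$ this follows from the spanning assumption, and every other point lies in some $U_i$ with $i>n$.

Let $J$ be critical and choose $x_J\in L_J\cap\bigcap_{i\in J}U_i$. By Remark 2.2, $x_J\in W$. Hence $J\subseteq[n]$, so $J\in\mathcal B$ and $|J|\le d+1$. Multiplying the conclusion of Proposition 3.1 by $a^{d+1}$ gives

$$a^{d+1}=\sum_{J\text{ critical}}c_J\,\ell_J\,a^{d+1-|J|},\qquad c_J\in\mathbb R.$$

In the term indexed by $J$, express $a$ as a linear combination of the $\ell_i$ with $i\in I(x_J)$. Every $J'$ with $J\subseteq J'\subseteq I(x_J)$ belongs to $\mathcal B$. So $a^{d+1}$ lies in the span of the products (3.3). By polarization, the $(d+1)$-th powers of linear forms span $\mathcal H_{d+1}$. □

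We can now prove the main theorem. The proof of (b) borrows Stanley's idea of reducing a face ring modulo linear forms [20], and the bijection used in symmetric algebraic shifting [15].

**Theorem 3.3.** *Assume* (i)–(iii), *and let $m\ge1$ and $d\ge0$ be integers. Let $t_1,\dots,t_n\in D$, not necessarily distinct, be such that every bad subset of $\{t_1,\dots,t_n\}$ has dimension at most $d$. Suppose that one of the following holds.*

(a) *The tuple $(t_{i_0},\dots,t_{i_d})$ is bad for fewer than $\binom{m+d}{d+1}$ choices of $1\le i_0\le\dots\le i_d\le n$.*

(b) *We have $n\ge m+d$, and for some $k\in[n]$ the set $\{t_j:j\in A\}$ is regular for more than*

$$\sum_{i=0}^d\binom{m+d}{i}\binom{n-m-d}{k-i}\tag{3.4}$$

*of the $k$-element sets $A\subseteq[n]$.*

*Then there is $\bar x\in W$ such that $t_i\in V(\bar x)$ for fewer than $m$ indices $i$.*

**Proof.** Suppose that the conclusion fails. Put $U_i=V^{-1}(t_i)$ and $\ell_i=\sum_{j=1}^mi^{\,j-1}w_j$. Any $m$ of these forms are linearly independent, by the Vandermonde determinant. So Proposition 3.2 applies, and $\mathcal B$ consists of the index sets of bad sets. Since $\dim\mathcal H_{d+1}=\binom{m+d}{d+1}$, condition (a) fails.

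We show that (b) fails too. Let $n\ge m+d$, and let $f_k$ be the number of $k$-element subsets of $[n]$ that contain no member of $\mathcal B$. First assume $k\le n-m+1$, and put $M=n-k+1\ge m$. In $R=\mathbb R[w_1,\dots,w_M]$ consider the forms

$$g_i=\sum_{j=1}^Mi^{\,j-1}w_j,\qquad i\in[n].$$

Any $M$ of them span the degree one part $R_1$. Let $\mathfrak a$ be the ideal generated by the products $g_J$, $J\in\mathcal B$.

If $J\subseteq[n]$ and $|J|<k$, then at least $M$ indices lie outside $J$. Hence $g_JR_1$ is spanned by the $g_{J\cup\{i\}}$ with $i\notin J$. By induction,

$$g_JR_{k-|J|}=\operatorname{span}\{g_A:J\subseteq A\subseteq[n],\ |A|=k\}\qquad(|J|\le k).\tag{3.5}$$

Taking $J=\emptyset$, we see that the $\binom nk$ products $g_A$ span $R_k$. They form a basis, because $\dim R_k=\binom{M+k-1}k=\binom nk$. By (3.5), $\mathfrak a_k$ is spanned by the $g_A$ for which $A$ contains a member of $\mathcal B$. Therefore

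$$f_k=\dim(R/\mathfrak a)_k.$$

Setting $w_{m+1}=\dots=w_M=0$ sends $g_i$ to $\ell_i$. By Proposition 3.2, every monomial of degree $d+1$ in $w_1,\dots,w_m$ thus lies in $\mathfrak a+(w_{m+1},\dots,w_M)$. Consequently, a monomial whose degree in the first $m$ variables exceeds $d$ is congruent modulo $\mathfrak a$ to a combination of monomials of the same total degree and of smaller degree in those variables. Repeating this reduction shows that $(R/\mathfrak a)_k$ is spanned by the monomials

$$w_{j_1}\cdots w_{j_k},\qquad j_1\le\dots\le j_k,$$

in which at most $d$ of the indices are at most $m$.

The map $(j_1,\dots,j_k)\mapsto\{j_1,j_2+1,\dots,j_k+k-1\}$ sends these monomials bijectively to the $k$-element subsets of $[n]$ with at most $d$ elements in $[m+d]$. Indeed, for $k>d$ both restrictions say that $j_{d+1}>m$, and for $k\le d$ both are vacuous. Hence $f_k$ is at most (3.4).

For $k=n-m+1$ there are no such subsets, so $f_k=0$. Subsets of regular sets are regular, so $f_k=0$ for all larger $k$ as well. Thus (b) fails. □

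The dimension hypothesis always holds with $d=\dim\{t_1,\dots,t_n\}$. So the theorem applies to every finite family in every $D$.

**Corollary 3.4.** *Assume* (i)–(iii). *Suppose that there are integers $m\ge1$ and $d\ge0$ such that:*

1. *every bad set has dimension at most $d$;*
2. *for each $x\in W$, the set $V(x)$ is empty or has at least $m$ elements;*
3. *fewer than $\binom{m+d}{d+1}$ unordered $(d+1)$-tuples in $D$, with repetitions allowed, are bad.*

*Then $(A_\xi)$ has a solution.*

**Proof.** Otherwise each $x\in W$ has $m$ distinct points in $V(x)$. These points remain in $V(x')$ for $x'$ near $x$. By compactness of $W$, some finite set meets every $V(x)$, $x\in W$, in at least $m$ points. This contradicts Theorem 3.3(a). □

Under (iv) the three conditions hold with $m=1$ and any $d$, and we recover [13, Theorem 3.2].

**Theorem 3.5.** *Assume* (i)–(iii). *Suppose that $D$ is metrizable and that $\{(x,t)\in W\times D:t\in V(x)\}$ is Borel. Let $\mu$ be a Borel probability measure on $D$ such that every bad subset of its support has dimension at most $d$.*

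*Let $\alpha$ be the probability that $d+1$ independent points with law $\mu$ form a tuple that is not bad. Let $\rho_k$ be the probability that $k$ such points form a regular tuple. Then there is $\bar x\in W$ such that $\delta=\mu(V(\bar x))$ satisfies*

$$\delta\le(1-\alpha)^{1/(d+1)}\tag{3.6}$$

*and*

$$\rho_k\le\sum_{i=0}^d\binom ki\delta^i(1-\delta)^{k-i}\qquad\text{for all }k\ge d+1.\tag{3.7}$$

**Proof.** The bad $k$-tuples form the projection of the Borel set of all $(\lambda,t_1,\dots,t_k)$ such that $\lambda$ is a probability vector, $x=\sum_j\lambda_jt_j\in W$ and $t_1,\dots,t_k\in V(x)$. So $\alpha$ and $\rho_k$ are well defined.

Fix a metric on $D$. For $x\in W$ and $r>0$ put

$$A_{x,r}=\bigcap\{V(x'):x'\in W,\ \operatorname{dist}(x,x')<r\}.$$

This set is measurable, since its complement is a projection of a Borel set. As $r\downarrow0$ it increases to $V(x)$, because $V$ has open fibres. Hence $x\mapsto\mu(V(x))$ is lower semicontinuous on $W$. Let $\bar x$ be a minimizer and $\delta$ the minimum. We may assume $\delta>0$.

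Fix $0<\eta<\delta$. Cover $W$ by finitely many open balls, with centres $x_j\in W$ and radii $r_j$, such that $\mu(A_{x_j,r_j})>\eta$. Draw $t_1,\dots,t_n$ independently with law $\mu$, and put $m=\lceil\eta n\rceil$. By the law of large numbers, with probability tending to one every $A_{x_j,r_j}$ contains at least $m$ terms of the sample. On this event the conclusion of Theorem 3.3 fails, so both (a) and (b) fail.

Only $O(n^d)$ of the index tuples in (a) have a repeated index. Taking expectations therefore gives

$$(1-\alpha)\binom n{d+1}\ge(1-o(1))\binom{m+d}{d+1}-O(n^d).$$

Letting $n\to\infty$, we obtain $1-\alpha\ge\eta^{d+1}$.

For large $n$ we have $n\ge m+d$. Taking expectations in the negation of (b) gives

$$\rho_k\le\binom nk^{-1}\sum_{i=0}^d\binom{m+d}i\binom{n-m-d}{k-i}+o(1).$$

The right side tends to $\sum_{i\le d}\binom ki\eta^i(1-\eta)^{k-i}$. Now let $\eta\uparrow\delta$. □

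In the examples, $K$ is a singleton, $Q\equiv K$, $Y=\mathbb R$, $C=\mathbb R_+$ and $\xi=1$. Given closed sets $E_t\subseteq D$ with $t\in E_t$, we take $F(y,t,x)=\{-\operatorname{dist}(x,E_t)\}$. Then $\Gamma^t_\xi=E_t$.

**Example 3.6.** Both thresholds in Theorem 3.3 are optimal for all $d,m\ge1$, $n\ge m+d$ and $k\in[n]$. The construction adapts the stretched diagonal of Bukh, Matoušek and Nivasch [5].

Put $N=m+d$, $\kappa_1=d+2$ and $\kappa_{c+1}=d\kappa_c^{2N}$. Let

$$t_i=(\kappa_1^{2i},\dots,\kappa_d^{2i})\in\mathbb R^d,\qquad i\in[N].$$

Let $D$ be a cube containing these points, let $t_{N+1},\dots,t_n$ be further distinct points of $D$, and let $P_1=P_2\equiv D$. Define

$$E_{t_i}=\{x\in D:\kappa_c^{2i-1}\le x_c\le2\kappa_c^{2i}\text{ for some }c\in[d]\},\qquad i\in[N],$$

and put $E_t=D$ for all other $t$. For fixed $c$ the $N$ intervals are disjoint. So each $x$ lies in at most $d$ of the sets $E_{t_1},\dots,E_{t_N}$, and $|V(x)|\ge m$.

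Let $x=\sum_{b=1}^h\lambda_bt_{i_b}$ be a convex combination with $h\le d$ and $i_1<\dots<i_h\le N$. Some $\lambda_b$ is at least $1/d$, so there is a largest $c$ with $\lambda_c\ge1/\kappa_c$. Then

$$\kappa_c^{2i_c-1}\le x_c\le\kappa_c^{2i_c}+\sum_{b>c}\frac{\kappa_c^{2N}}{\kappa_b}\le\kappa_c^{2i_c}+1,$$

and hence $x\in E_{t_{i_c}}$.

Thus every bad set consists of at least $d+1$ of the points $t_1,\dots,t_N$. At most $\binom{m+d}{d+1}$ of the tuples in (a) are bad, and the number of regular $k$-element sets is at least (3.4). Yet every point violates at least $m$ inequalities.

Now take $\mu$ uniform on $t_1,\dots,t_n$, and let $n\to\infty$ with $m/n\to\delta_0\in[0,1]$. Then $\delta\to\delta_0$, and (3.6) and (3.7) become equalities in the limit. So these bounds are optimal too.

The next theorem allows a different functional at each vertex. It is the counterpart of the colourful fractional Helly bound of Bulavka, Goodarzi and Tancer [6]. Its corollary is in the spirit of Gale's colourful KKM lemma [12].

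**Theorem 3.7.** *Assume* (i) *and* (ii), *and suppose that $W$ contains no $(d+1)$-dimensional simplex. Let $\xi_0,\dots,\xi_d\in C'^+$ each satisfy* (iii). *Let $T_0,\dots,T_d\subseteq D$ be finite, and let $m_0,\dots,m_d$ be positive integers.*

*Suppose that fewer than $m_0\cdots m_d$ tuples $(t_0,\dots,t_d)\in T_0\times\dots\times T_d$ admit a point $x\in\operatorname{co}\{t_0,\dots,t_d\}$ with $t_j\in V_{\xi_j}(x)$ for all $j$. Then $|T_j\cap V_{\xi_j}(\bar x)|<m_j$ for some $j$ and some $\bar x\in W$.*

**Proof.** Suppose not. Take $d+1$ disjoint groups of variables, of sizes $m_0,\dots,m_d$. To each pair $(j,t)$ with $t\in T_j$ assign the point $t$, the open set $V_{\xi_j}^{-1}(t)$ and a linear form in the $j$-th group. Choose the forms so that any $m_j$ forms of the $j$-th group are independent.

Proposition 3.2 applies, with its dimension hypothesis supplied by Remark 2.2. Each product (3.3) is homogeneous in every group of variables. Hence the products of multidegree $(1,\dots,1)$ span all forms of that multidegree. This space has dimension $m_0\cdots m_d$. These products are indexed by the tuples counted in the statement, which is a contradiction. □

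**Corollary 3.8.** *Let $P_1,P_2,W$ and $\xi_0,\dots,\xi_d$ be as in Theorem 3.7. If*

$$\operatorname{co}\{t_0,\dots,t_d\}\subseteq\Gamma^{t_0}_{\xi_0}\cup\dots\cup\Gamma^{t_d}_{\xi_d}\quad\text{for all }t_0,\dots,t_d\in D,$$

*then at least one of the problems $(A_{\xi_j})$ has a solution.*

**Proof.** Otherwise compactness gives, for each $j$, a finite set $T_j$ that meets $V_{\xi_j}(x)$ for every $x\in W$. This contradicts Theorem 3.7 with all $m_j=1$. □

We now turn to a conclusion that covers all the inequalities with boundedly many points. Step 2 below adapts the proof of the same-type lemma of Bárány and Valtr [3] to a subadditive set function.

**Theorem 3.9.** *For integers $p\ge q\ge d+1\ge1$ there is an integer $c(p,q,d)$ with the following property. Assume* (i)–(iii). *Let $T\subseteq D$ have dimension at most $d$, and suppose that among any $p$ distinct points of $T$ some $q$ form a set that is not bad. Then there is $S\subseteq W$ with $|S|\le c(p,q,d)$ such that*

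$$T\cap\bigcap_{x\in S}V(x)=\emptyset.$$

**Proof.** *Step 1.* We first show that

$$z\in\operatorname{co}P_2(x)\text{ for all }x\in W\quad\Longrightarrow\quad z\in W.\tag{3.8}$$

Put $G(x)=\{z\}$ on $W$ and $G(x)=\operatorname{co}P_2(x)$ elsewhere. The mapping $\operatorname{co}P_2$ has open fibres. So does $G$, because $G^{-1}(z)=(\operatorname{co}P_2)^{-1}(z)$ and $G^{-1}(t)=(\operatorname{co}P_2)^{-1}(t)\setminus W$ for $t\ne z$. By Theorem 2.3, $G$ has a fixed point. This point lies in $W$ by (ii), and hence equals $z$.

For finite $A\subseteq T$, let $\tau(A)$ be the least size of a set $S\subseteq W$ such that each $t\in A$ lies outside $V(x)$ for some $x\in S$. By (3.8) and $t\notin V(t)$, we have $\tau(\{t\})=1$. Thus $\tau$ is finite, monotone and subadditive.

It suffices to bound $\tau(A)$ by an integer $c=c(p,q,d)$. Indeed, the closed sets

$$\{(x_1,\dots,x_c)\in W^c:t\notin V(x_j)\text{ for some }j\},\qquad t\in T,$$

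then have the finite intersection property, and $W^c$ is compact.

We use induction on $d$, starting with $c(p,q,0)=1$. Let $d\ge1$ and regard $T$ as a subset of $\mathbb R^d$. On sets lying in a hyperplane, $\tau$ is at most $h=c(p,q,d-1)$.

Put $r=\max\{q,d(d+1)+1\}$. By Ramsey's theorem, choose $M\ge r$ such that every red–blue colouring of the $q$-subsets of $[M]$ has a $p$-set with all $q$-subsets red or an $r$-set with all $q$-subsets blue.

*Step 2.* We claim that if $\tau(A)$ exceeds a bound depending only on $M,d,h$, then there are disjoint sets $A_1,\dots,A_M\subseteq A$ with $\tau(A_i)>\binom Mr$ such that no hyperplane meets $d+1$ of the sets $\operatorname{co}A_i$.

Consider nonempty sets $B_0,\dots,B_d\subseteq A$ and a division of $\{0,\dots,d\}$ into two nonempty groups. Identify the sphere $\mathbb S^d$ with the affine functions on $\mathbb R^d$ whose coefficient vectors have norm one. For $j\in[d]$ let

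$$O_j=\{u\in\mathbb S^d:\tau(B_j\cap\{u\ge0\})<\tau(B_j)/2\}.$$

This set is open, since a small change of $u$ cannot add a point to $B_j\cap\{u\ge0\}$. By subadditivity it contains no antipodal pair.

By the Borsuk–Ulam theorem, the odd map with coordinates

$$\operatorname{dist}(u,\mathbb S^d\setminus O_j)-\operatorname{dist}(-u,\mathbb S^d\setminus O_j),\qquad j\in[d],$$

has a zero $u$. Then neither $u$ nor $-u$ lies in any $O_j$. In particular $u$ is nonconstant. Changing its sign if necessary, we also have $\tau(B_0\cap\{u\ge0\})\ge\tau(B_0)/2$.

Replace $B_j$ by $B_j\cap\{u>0\}$ if $j$ is in the same group as $0$, and by $B_j\cap\{u<0\}$ otherwise. The two groups are now strictly separated, and the new value of $\tau$ on the $j$-th set is at least $\tau(B_j)/2-h$.

Start with $A_1=\dots=A_M=A$. Perform this operation for every choice of $d+1$ indices and every division of them into two nonempty groups. The number of operations depends only on $M$ and $d$. So all values of $\tau$ stay above $\binom Mr$ if $\tau(A)$ is large enough. The final sets are pairwise disjoint. If a hyperplane met $d+1$ of their convex hulls, Radon's theorem in that hyperplane would contradict one of the separations. This proves the claim.

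*Step 3.* Suppose that such sets $A_1,\dots,A_M$ exist, and fix $R\subseteq[M]$ with $|R|=r$. There are finitely many polytopes $\operatorname{co}\{a_i:i\in R\}$ with $a_i\in A_i$. Write each as a finite intersection of closed half-spaces.

Each of these half-spaces meets every $A_i$, $i\in R$. By Step 2, it contains all but at most $d$ of them. Since $r>d(d+1)$, any $d+1$ of the half-spaces intersect. Helly's theorem gives a point $z_R$ lying in all the polytopes.

Since $\tau(A_i)\ge2$, every $V(x)$ with $x\in W$ meets every $A_i$. Hence $z_R\in\operatorname{co}P_2(x)$ for all $x\in W$, and $z_R\in W$ by (3.8). Since $\tau(A_i)>\binom Mr$, we can choose $a_i\in A_i$ lying in $V(z_R)$ for all $R$ simultaneously.

Colour a $q$-subset of $[M]$ red if the corresponding points $a_i$ form a bad set, and blue otherwise. By hypothesis no $p$-set is entirely red. So some $r$-set $R$ is entirely blue. By Carathéodory's theorem, however, $z_R$ lies in the convex hull of some $q$ of the points $a_i$, $i\in R$. These points belong to $V(z_R)$, so they form a bad set. This contradiction bounds $\tau(A)$. □

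The restriction $q\ge d+1$ is necessary. In Example 3.6 no set of at most $d$ points is bad, while $S$ must have at least $N/d$ elements.

**Example 3.10.** Open fibres in (ii) cannot be replaced by lower semicontinuity, even when (iv) holds. Let $D=[-1,1]^2$ and

$$P_1(s,u)=P_2(s,u)=\{(u,v):|v|\le1,\ |v+s|\le1\}.$$

This mapping is continuous and has nonempty compact convex values. Its fixed point set is $W=\{(a,a):|a|\le\frac12\}$. Define

$$t_a=(a,1),\quad E_{t_a}=\{(s,u)\in D:u=1\}\qquad(-\tfrac12\le a\le0),$$

$$t_a=(a,-1),\quad E_{t_a}=\{(s,u)\in D:2s\le a(1-u)\}\qquad(0<a\le\tfrac12),$$

and put $E_t=D$ for all other $t$.

Let $(s,u)$ be a convex combination of finitely many points $t_a$, and let $b$ be the largest of their parameters. If $b\le0$, then $u=1$. If $b>0$, the points with positive parameter have total weight $(1-u)/2$, so $2s\le b(1-u)$. In both cases $(s,u)\in E_{t_b}$. Thus (i), (iii) and (iv) hold.

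However, $t_a\in P_2(a,a)$ and $(a,a)\notin E_{t_a}$ whenever $|a|\le\frac12$. So $(A_\xi)$ has no solution, contrary to [13, Theorem 3.4]. The proof given there treats the sets $A_U$ as decreasing with $U$, which need not be the case.

**Remark 3.11.** The number (3.4) is the bound of Kalai [14] and Eckhoff [10] for convex sets, and our argument also yields their result. Let $C_1,\dots,C_n$ be nonempty convex polytopes in a cube $L\subseteq\mathbb R^d$, with $n\ge m+d$, and suppose that every point misses at least $m$ of them. In Proposition 3.1 take $U_i=L\setminus C_i$. Take $L_J=\bigcup_{j\in J}C_j$ if these sets have a common point, and $L_J=L$ otherwise. Every critical $J$ then indexes at most $d+1$ sets with empty intersection. So the corresponding products $\ell_J$ generate an ideal containing $\mathcal H_{d+1}$, and the count in Theorem 3.3(b) applies.

In our setting the regular sets need not form the nerve of a family of convex sets in $\mathbb R^d$, or even a $d$-Leray complex as in [1]. Take any graph on finitely many points of $[0,1]$. For each non-edge choose an open interval between its endpoints, so that the intervals are disjoint and avoid all the vertices. Obtain $E_t$ by deleting from $[0,1]$ the intervals of the non-edges at $t$. The regular sets of vertices are then exactly the cliques of the graph.

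**Remark 3.12.** The proofs use only that the sets $\Gamma^t_\xi$ are closed and that $t\in\Gamma^t_\xi$. All the results therefore hold for $(B_\xi)$, with $\gamma^t_\xi$ replacing $\Gamma^t_\xi$ in the hypotheses and in the definition of $V_\xi$.

## 4 Pareto quasi-equilibrium problems

The remaining sections combine Section 3 with the scalarization arguments of [13]. The upper and lower Pareto quasi-equilibrium problems ask for $\bar x\in W$ satisfying, respectively,

$$F(y,t,\bar x)\not\subseteq-C\setminus\{0\}\quad\text{for all }y\in Q(t,\bar x),\tag{4.1}$$

$$F(y,t,\bar x)\cap(-C\setminus\{0\})=\emptyset\quad\text{for all }y\in Q(t,\bar x),\tag{4.2}$$

for every $t\in P_2(\bar x)$.

**Corollary 4.1.** *Suppose that $F(y,x,x)\cap C\ne\emptyset$ for all $y\in K$ and $x\in W$. Under the hypotheses of Theorem 3.5, some $\bar x\in W$ satisfies* (4.1) *for all $t\in P_2(\bar x)$ outside a set of $\mu$-measure at most $(1-\alpha)^{1/(d+1)}$. Under the hypotheses of Corollary 3.8, some $\bar x\in W$ satisfies it for all $t\in P_2(\bar x)$.*

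*The same statements hold for* (4.2) *if $F(y,x,x)\subseteq C$ and the hypotheses are those for $(B_\xi)$.*

**Proof.** If (4.1) fails at $t\in P_2(\bar x)$ and $y$, then for every $\xi\in C'^+$,

$$\max_{z\in F(y,t,\bar x)}\langle\xi,z\rangle<0\le\max_{z\in F(y,\bar x,\bar x)}\langle\xi,z\rangle.$$

Hence $t\in V_\xi(\bar x)$, and Theorem 3.5 or Corollary 3.8 applies. A failure of (4.2) gives the same inequalities for the minima. □

## 5 Pareto quasivariational inclusion problems

Here the upper and lower requirements are

$$F(y,t,\bar x)\not\subseteq F(y,\bar x,\bar x)-(C\setminus\{0\})\quad\text{for all }y\in Q(t,\bar x),\tag{5.1}$$

$$F(y,\bar x,\bar x)\not\subseteq F(y,t,\bar x)+(C\setminus\{0\})\quad\text{for all }y\in Q(t,\bar x).\tag{5.2}$$

**Corollary 5.1.** *Under the hypotheses of Theorem 3.5, some $\bar x\in W$ satisfies* (5.1) *for all $t\in P_2(\bar x)$ outside a set of $\mu$-measure at most $(1-\alpha)^{1/(d+1)}$. Under the hypotheses of Corollary 3.8, some $\bar x\in W$ satisfies it for all $t\in P_2(\bar x)$. The corresponding hypotheses for $(B_\xi)$ give the same conclusions for* (5.2).

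**Proof.** Suppose that (5.1) fails at $t\in P_2(\bar x)$ and $y$. For any $\xi\in C'^+$, a maximizer of $\xi$ on $F(y,t,\bar x)$ has the form $z-c$ with $z\in F(y,\bar x,\bar x)$ and $c\in C\setminus\{0\}$. Since $\langle\xi,c\rangle>0$, we get $t\in V_\xi(\bar x)$. Now apply Theorem 3.5 or Corollary 3.8. For (5.2), argue in the same way with a minimizer of $\xi$ on $F(y,\bar x,\bar x)$. □

## 6 Pareto quasi-optimization problem

Let $P_1=P_2=P$, and let $Q(t,x)=Q(x)$ be independent of $t$. For $A\subseteq Y$, write $\operatorname{PMin}(A\mid C)$ for the set of $a\in A$ such that $a-b\notin C\setminus\{0\}$ for all $b\in A$. We optimize in the second argument of $F$, which is the one varied in $(B_\xi)$.

**Corollary 6.1.** *Under the hypotheses of Theorem 3.5 for $(B_\xi)$, there are a Borel set $N$ with $\mu(N)\le(1-\alpha)^{1/(d+1)}$ and a point $\bar x\in P(\bar x)\setminus N$ such that*

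$$F(y,\bar x,\bar x)\cap\operatorname{PMin}\big(F(y,P(\bar x)\setminus N,\bar x)\mid C\big)\ne\emptyset\quad\text{for all }y\in Q(\bar x).$$

*Under the hypotheses of Corollary 3.8 for the problems $(B_{\xi_j})$, the same holds with $N=\emptyset$.*

**Proof.** Take the point $\bar x$ and the functional $\xi$ from the relevant result, and put $N=V_\xi(\bar x)$. Then $\bar x\in P(\bar x)\setminus N$. For $y\in Q(\bar x)$, a minimizer of $\xi$ on $F(y,\bar x,\bar x)$ also minimizes $\xi$ on $F(y,P(\bar x)\setminus N,\bar x)$. It is Pareto minimal there because $\xi$ is positive on $C\setminus\{0\}$. □
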